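\documentclass[12pt]{article}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\PB}{MCFOD$_B$}
\newcommand{\Zex}{Z_{\mathrm{ex}}}
\newcommand{\Zrel}{Z_{\mathrm{rel}}}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{Sharp Profit Thresholds for Multi-Commodity Flow with Outsourcing Decisions and Non-Additive Reservation Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Multi-Commodity Flow Problem with Outsourcing Decisions of Fern\'andez, Ljubi\'c and Zerega, a firm offers external carriers a fee for each first or third leg of a shipment. With additive reservation prices the firm collects the whole surplus, even from profit-maximizing carriers. We determine how much of this result survives when the reservation price of a carrier at each node is a monotone function of the set of legs it accepts there, and every accepted leg is paid. For subadditive prices, a positive profit is guaranteed if the reservation prices of some transport plan total less than $(5\sqrt5-9)/4\approx 54.5\%$ of its net revenue. We construct instances showing that no larger constant works. In them the firm earns nothing, although the surplus exceeds $45\%$ of the net revenue. For arbitrary monotone prices the sharp constant is $1/2$. For both classes we also find the sharp constant for every target share of profit. If each accepted leg must be used, the monotone constants remain sharp, while the subadditive ones are only located in an interval. Finally, the problem is $\Sigma_2^p$-hard when prices are the costs of covering the legs by trips from a given list.
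\end{abstract}

\section{Introduction}

A firm that operates a hub network often hires one carrier to bring a shipment to a hub and another to take it from a hub to its destination. It may pay these carriers by the shipment, but their costs arise by the vehicle. A load that fits into a departing truck costs almost nothing, whereas a load that needs another truck is expensive. A carrier that may choose among the offered loads will exploit this difference, and the firm has to pay to prevent it.

\citet{FLZ} model such outsourcing as a Stackelberg game, the \emph{Multi-Commodity Flow Problem with Outsourcing Decisions} (MCFOD). There, the reservation price of a set of legs is the sum of the prices of its members. Their central structural result (Proposition~4.1 of the arXiv version) says that the firm, or leader, need only pay reservation prices. Profit-maximizing carriers are thus no more expensive than carriers who accept any offer that covers their price, and the bilevel problem becomes a single-level mixed-integer linear program (MILP). The authors list, as future work, carriers whose decisions on different commodities interact, as well as the transfer of their techniques to last-mile delivery.

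The objective of this article is to find out how far that result extends beyond additive prices.

\paragraph{Our Contribution:}
We keep one fee per leg, but let the reservation price at each node be a monotone function of the accepted set of legs. The \emph{cost share} of a transport plan is the sum of its reservation prices divided by its revenue net of backbone costs. In the MCFOD, a plan with cost share below $1$ always gives the leader a positive profit. Table~\ref{tab:main} shows the largest number that can replace $1$ in this statement. It distinguishes whether an accepted leg may remain idle and be paid nonetheless, or must be used.

\begin{table}[ht]
\centering
\caption{Cost share below which a positive profit is guaranteed.\label{tab:main}}
\medskip
\begin{tabular}{lcc}
Reservation prices & Idle legs paid & Idle legs forbidden\\ \hline\hline
Fractionally subadditive & $1$ & $1$\\
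Subadditive & $(5\sqrt5-9)/4$ & in $[\,1/2,\ (5\sqrt5-9)/4\,]$\\
Monotone & $1/2$ & $1/2$\\ \hline
\end{tabular}
\end{table}

The first row follows from classical duality. Our main result is the exact value in the second row. Subadditivity is the natural assumption for consolidation, because two sets of loads can always be carried separately. More generally, when idle legs are paid, we determine for every $z\in[0,1)$ the largest cost share that guarantees a profit above the fraction $z$ of the net revenue, both for subadditive and for monotone prices (Theorems~\ref{thm:guarantee} and~\ref{thm:tight}). The worst case occurs with a single hub. The total loss of profit is caused by the two outsourced legs, since with one outsourced leg per commodity every entry of the table would be $1$.

We also show that, for prices given by lists of trips, no equivalent single-level MILP can be built in polynomial time unless the polynomial hierarchy collapses.

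After a review of related work, Section~\ref{sec:def} defines the problems and gives a small example. Section~\ref{sec:prop} proves the profit guarantees, and Section~\ref{sec:worst} constructs matching instances. Section~\ref{sec:compl} deals with complexity and Section~\ref{sec:concl} lists open questions.

\paragraph{Literature Overview.}
The closest transportation model with non-additive costs is that of \citet{Cerulli}, in which each parcel needs one carrier and each carrier solves a profitable tour problem. They show by example that a platform overestimates its profit if it assumes that carriers accept every bundle that covers their cost.

Worst-case comparisons between profit and surplus are known in item pricing and Stackelberg pricing \citep{BBM,BHK,BKS}. There each sale needs the consent of one follower, and varying a single price recovers a logarithmic fraction of the surplus. Our guarantee for monotone prices adapts this argument. The factor two in it reflects a familiar difficulty of teams, in which each member has to be paid its marginal contribution \citep{Holmstrom}. For subadditive prices we use random sets with equal marginals and the associated dual prices, a device that \citet{DKL} applied to subadditive buyers. We are not aware of earlier sharp bounds for followers with subadditive costs whose services are needed jointly, or of the construction in Section~\ref{sec:sub}.

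\citet{GHRW} prove $\Sigma_2^p$-completeness for many Stackelberg pricing games in which some items have fixed prices. Our complexity result is in the same spirit. It has a separate short proof, because here the leader sets every fee.

\section{Problem definition}\label{sec:def}

\paragraph{Input Data:}
The network is that of \citet{FLZ}. It has nodes $V$, hubs $H\subset V$, carriers $K$ and commodities $R$. Commodity $r$ has an origin $o(r)$, a destination $d(r)\ne o(r)$ and a revenue $b^r$. If served, it follows a route $o(r)-i-j-d(r)$ with $i,j\in H$, where $i=o(r)$ if the origin is a hub and $j=d(r)$ if the destination is a hub. The leader carries it from $i$ to $j$ at cost $c^r_{ij}$, and the rest of the route is outsourced.

A \emph{leg} at a non-hub node $v$ is a pair $(r,i)$ with $v\in\{o(r),d(r)\}$ and $i\in H$. It stands for moving $r$ between $v$ and $i$. A \emph{bundle} at $v$ is a set of legs at $v$ with at most one leg per commodity. Carrier $k$ has a reservation price $\bar c^k_v(X)\in[0,\infty]$ for each bundle $X$ at $v$, with $\bar c^k_v(\emptyset)=0$. The value $\infty$ expresses a capacity limit, and prices at different nodes add up. Throughout, prices are \emph{monotone}: $\bar c^k_v(Y)\le \bar c^k_v(X)$ for $Y\subseteq X$. They are \emph{subadditive} if, moreover,
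\[
\bar c^k_v(X\cup Y)\le \bar c^k_v(X)+\bar c^k_v(Y)\qquad\text{whenever $X\cup Y$ is a bundle of finite price.}
\]

\paragraph{Decisions of the leader:}
The leader allocates each non-hub node to at most one carrier, offers that carrier some legs at the node, and attaches a fee $p_e\geq0$ to each offered leg $e$. We write $p(X)=\sum_{e\in X}p_e$, and likewise for other vectors.

A \emph{plan} consists of an allocation, a bundle $X_v$ of finite price at each non-hub node (empty if the node is unallocated), and a set $R^*$ of served commodities. Each $r\in R^*$ must have a leg in $X_v$ at each of its non-hub end nodes $v$. These legs fix its route, and hence its net revenue $\beta^r=b^r-c^r_{ij}$, which we require without loss of generality to be non-negative. Writing $\bar c_v$ for the prices of the carrier allocated to $v$, the \emph{net revenue} and the \emph{cost} of the plan are
\[
B=\beta(R^*)\qquad\text{and}\qquad C=\sum_{v\in V\setminus H}\bar c_v(X_v).
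\]

\paragraph{Decisions of the Followers:}
A \emph{profit-maximizing} carrier accepts a bundle $X$ of offered legs that maximizes $p(X)-\bar c_v(X)$, with ties resolved in favor of the leader. If the leader withdraws the rejected offers, $X$ stays optimal. Hence the leader can obtain $X$ at fees $p$ exactly when, for $c=\bar c_v$,
\begin{equation}\label{eq:support}
p(X\setminus Y)\ \ge\ c(X)-c(Y)\qquad\text{for all }Y\subseteq X.
\end{equation}
If $p\ge0$ satisfies \eqref{eq:support}, we say that $p$ \emph{supports} $X$. A \emph{reservation-price-oriented} carrier only requires $p(X)\ge c(X)$, which is the case $Y=\emptyset$.

\begin{definition}[MCFOD with bundle prices]
\PB\ asks for a plan and fees supporting each of its bundles that maximize the profit $B-\sum_v p(X_v)$. Its optimal value is $Z$. In the \emph{exact} variant, with value $\Zex$, each leg of each bundle must belong to a served commodity. In the \emph{relaxed} variant, with value $\Zrel$, the carriers are reservation-price-oriented.
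\end{definition}

Thus $\Zrel$ is the largest surplus $B-C$ of a plan, and $0\le\Zex\le Z\le \Zrel$.

\begin{rem}
\begin{enumerate}\item[]
\item In the MCFOD the leader pays only for the legs it uses. With bundle prices, cancelling a leg for free could leave a carrier below its reservation price. We therefore either pay for idle legs or forbid them. For additive prices, all three values equal the optimum of the MCFOD.
\item The tie-breaking rule is inessential. If $p$ supports $X$, then offering only $X$ and raising each fee by any positive amount makes $X$ the unique best response.
\end{enumerate}
\end{rem}

\begin{example}\label{ex:small}
Nine commodities, each of net revenue $1$, travel between two non-hub nodes through one hub. There is one commodity for each combination of three pickup slots and three delivery slots. At either end, a truck costs $2$ and can cover any two slots. Serving everything takes two trucks at each end, and $\Zrel=9-8=1$.

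A profit-maximizing carrier covers one or two slots for a total of $2$. If it covers all three, it could save a truck by dropping any one slot, so it must receive at least $2$ per slot. The candidates for a positive profit are therefore bounded by $4-2-2$, by $6-2-6$ and by $9-6-6$. Hence $Z=0$.
\end{example}

In Example~\ref{ex:small} the profit vanishes at a cost share of $8/9$. We will see that it can vanish much earlier.

\section{Solution Properties and Profit Guarantees}\label{sec:prop}

\subsection{When reservation prices suffice}

A price function $c$ is \emph{fractionally subadditive at $X$} if $c(X)\le\sum_{Y\subseteq X}\lambda_Yc(Y)$ for all $\lambda\ge0$ such that $\sum_{Y\ni e}\lambda_Y\ge1$ for every $e\in X$. The following is the Bondareva--Shapley theorem in our setting \citep[see][]{Shapley,Feige}.

\begin{prop}\label{prop:core}
A bundle $X$ of finite price is supported by fees with $p(X)=c(X)$ if and only if $c$ is fractionally subadditive at $X$. If this holds for all carriers and all bundles of finite price, then $\Zex=Z=\Zrel$.
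\end{prop}
\pf When $p(X)=c(X)$, condition \eqref{eq:support} reads $p(Y)\le c(Y)$ for all $Y\subseteq X$. By linear programming duality, the maximum of $p(X)$ over all $p\ge0$ satisfying these inequalities is the minimum of $\sum_Y\lambda_Yc(Y)$ over the vectors $\lambda$ above. This gives the first claim. For the second, remove the idle legs from a plan of maximum surplus and use such fees at every node. \epf

In particular, the equivalence found by \citet{FLZ} extends to submodular prices, such as concave functions of the total load, under arbitrary capacity limits at each node.

\subsection{Guarantees for monotone and subadditive prices}

Let $[x]^+=\max\{x,0\}$ and $f\oplus g=f+g-fg$. For $z\in[0,1)$ and $f\in[0,1]$ define
\begin{equation}\label{eq:D}
D_z(f)=\int_0^f\Big[s-\frac zs\Big]^+ds,\qquad
\Delta_z=\max_{f,g\in[0,1]}\big\{D_z(f\oplus g)-D_z(f)-D_z(g)\big\},
\end{equation}
and, with $0\ln 0=0$,
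\[
\kappa_M(z)=D_z(1)=\frac{1-z+z\ln z}{2},\qquad \kappa_S(z)=\kappa_M(z)+\Delta_z .
\]

\begin{prop}\label{prop:const}
We have $\kappa_M(0)=1/2$ and $\kappa_S(0)=(5\sqrt5-9)/4$. Moreover, $\Delta_z>0$ for all $z\in[0,1)$.
\end{prop}
\pf We have $D_0(f)=f^2/2$. With $t=\sqrt{fg}$,
\[
(f\oplus g)^2-f^2-g^2=fg\,\big(2-2(f+g)+fg\big)\le t^2(2-4t+t^2),
\]
with equality for $f=g$. The last expression has derivative $4t(1-3t+t^2)$. Its maximum on $[0,1]$ is therefore attained at $t=(3-\sqrt5)/2$ and equals $(5\sqrt5-11)/2$. Hence $\Delta_0=(5\sqrt5-11)/4>0$. For $z>0$, the choice $f=g=\sqrt z$ gives $D_z(f)=D_z(g)=0<D_z(f\oplus g)$. \epf

The next proposition lets the leader obtain each leg with a prescribed probability at a known expected payment. Let $c$ be a finite monotone function on the subsets of $X$ with $c(\emptyset)=0$. For $f\in[0,1]$, put
\[
\hat c(f)=\min\big\{\mathbb E\,c(Y):\ Y\text{ is a random subset of $X$ with }\Pr[e\in Y]\ge f\text{ for all }e\in X\big\}.
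\]
This is the value of a linear program with right-hand side parameter $f$. It is therefore continuous, convex, piecewise linear and non-decreasing, with $\hat c(0)=0$ and $\hat c(1)=c(X)$.

\begin{prop}\label{prop:random}
\begin{enumerate}\item[]
\item[(a)] If $\hat c$ is differentiable at $f\in(0,1)$, there are fees $p$ and a random set $Y\subseteq X$ such that $p$ always supports $Y$, $\Pr[e\in Y]\ge f$ for all $e\in X$, and $\mathbb E\,p(Y)=f\hat c'(f)$.
\item[(b)] If $c$ is subadditive, then $\hat c(f\oplus g)\le\hat c(f)+\hat c(g)$ for all $f,g\in[0,1]$.
\end{enumerate}
\end{prop}
\pf (a) The dual program is
\[
\hat c(f)=\max\big\{f\,p(X)-u:\ p\ge0,\ u\in\mathbb R,\ p(Y)-c(Y)\le u\text{ for all }Y\subseteq X\big\}.
\]
Take optimal primal and dual solutions. By complementary slackness, every $Y$ of positive probability maximizes $p(Y)-c(Y)$, so $p$ supports it. Also $\Pr[e\in Y]=f$ whenever $p_e>0$, so $\mathbb E\,p(Y)=f\,p(X)$. The dual solution is feasible for every other parameter $f'$, whence $\hat c(f')\ge\hat c(f)+(f'-f)\,p(X)$. Thus $p(X)=\hat c'(f)$.

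(b) Take independent optimal random sets for $f$ and $g$. Their union contains each element with probability at least $f\oplus g$, and its expected price is at most $\hat c(f)+\hat c(g)$. \epf

\begin{thm}\label{thm:guarantee}
Let $z\in[0,1)$, and consider any plan with net revenue $B>0$ and cost $C$.
\begin{enumerate}
\item[(a)] If $C<\kappa_M(z)B$, then $Z\ge\Zex>zB$.
\item[(b)] If the prices are subadditive and $C<\kappa_S(z)B$, then $Z>zB$.
\end{enumerate}
\end{thm}
\pf We keep the allocation and the routes of the plan, and prove the contrapositive of each part.

(a) Suppose that $\Zex\le zB$. For $S\subseteq R^*$, let $X_v(S)$ consist of the legs in $X_v$ of the commodities in $S$, and let $C(S)=\sum_v\bar c_v(X_v(S))$. For $t\in[0,1]$, let $S_t$ attain
\[
W(t)=\max_{S\subseteq R^*}\{t\beta(S)-2C(S)\}.
\]
Offer $t\beta^r/2$ for each leg of each $r\in S_t$. For $T\subseteq S_t$ and any non-hub node $v$, the optimality of $S_t$ and the monotonicity of the prices at the other nodes give
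\[
t\beta(T)/2\ \ge\ C(S_t)-C(S_t\setminus T)\ \ge\ \bar c_v(X_v(S_t))-\bar c_v(X_v(S_t\setminus T)).
\]
Applied to the sets $T$ of commodities having a leg at $v$, this shows that the fees support $X_v(S_t)$. No leg is idle and each commodity has at most two legs, so $(1-t)\beta(S_t)\le \Zex\le zB$.

The function $W$ is convex and piecewise linear, $W(0)=0$, and $W'(t)=\beta(S_t)$ outside its breakpoints. Therefore
\[
B-2C\le W(1)=\int_0^1\beta(S_t)\,dt\le B\int_0^1\min\Big\{1,\frac z{1-t}\Big\}dt=B\,(z-z\ln z),
\]
that is, $C\ge\kappa_M(z)B$.

(b) Suppose that $Z\le zB$. Let $\hat c_v$ be obtained from the restriction of $\bar c_v$ to the subsets of $X_v$, and let $\Gamma=\sum_v\hat c_v$. Then $\Gamma(0)=0$ and $\Gamma(1)=C$.

Fix $f\in(0,1)$ that is not a breakpoint of any $\hat c_v$. Apply Proposition~\ref{prop:random}(a) independently at all non-hub nodes, and serve those commodities of $R^*$ whose legs are all accepted. Every outcome is feasible for \PB. The end nodes of a commodity are distinct, so it is served with probability at least $f^2$. Taking expectations,
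\[
f^2B-f\,\Gamma'(f)\le Z\le zB .
\]
Together with $\Gamma'\ge0$, this gives $\Gamma'(f)\ge B\,[f-z/f]^+$. Hence the continuous function $G=\Gamma-BD_z$ is non-decreasing. By Proposition~\ref{prop:random}(b) we have $\Gamma(f\oplus g)\le\Gamma(f)+\Gamma(g)$ for all $f,g\in[0,1]$. Since $f\oplus g\ge f$, it follows that
\[
B\big(D_z(f\oplus g)-D_z(f)-D_z(g)\big)\le G(f)+G(g)-G(f\oplus g)\le G(g)\le G(1).
\]
Thus $G(1)\ge B\Delta_z$, and $C=BD_z(1)+G(1)\ge\kappa_S(z)B$. \epf

\begin{rem}
If every served commodity has at most one non-hub end node, the proof of (a) works with fees $t\beta^r$ and with $C(S)$ in place of $2C(S)$. The constant doubles. In particular, $\Zex>0$ then holds whenever $C<B$.
\end{rem}

\section{Worst-Case Instances}\label{sec:worst}

In this section we show that neither constant in Theorem~\ref{thm:guarantee} can be increased, for any $z$.

\begin{thm}\label{thm:tight}
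Let $z\in[0,1)$ and $\varepsilon>0$. There are instances with one hub, two non-hub nodes and identical carriers in which $\Zex\le Z\le z$, although some plan has $B=1$ and
\begin{enumerate}
\item[(a)] $C\le\kappa_M(z)+\varepsilon$, with monotone prices;
\item[(b)] $C\le\kappa_S(z)+\varepsilon$, with finite, monotone and subadditive prices.
\end{enumerate}
If more non-hub nodes are allowed, (b) also holds with at most one commodity for each origin--destination pair.
\end{thm}

For $z=0$ and small $\varepsilon$, part (b) gives $Z=0$ and $\Zrel>0.45$. From now on we fix $z$ and write
\[
\psi(f)=\tfrac12\,[f^2-z]^+ .
\]
This function is non-decreasing and $1$-Lipschitz on $[0,1]$, and
\begin{equation}\label{eq:amgm}
\psi(f)+\psi(g)\ge \tfrac12(f^2+g^2)-z\ge fg-z .
\end{equation}

\subsection{Reduction to a single node}

\begin{definition}
A \emph{gadget} consists of a finite set $\Omega$, a probability measure $\mu$ on $\Omega$ with full support, and a monotone function $c:2^\Omega\to[0,\infty)$ with $c(\emptyset)=0$, such that $p(S)\ge\psi(\mu(S))$ whenever fees $p$ support a set $S\subseteq\Omega$.
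\end{definition}

The elements of $\Omega$ play the role of the slots in Example~\ref{ex:small}. Suppose that each leg at a node has a label in $\Omega$, and that a bundle $X$ with label set $F$ has price $c(F)$. These prices are monotone, and they are subadditive if $c$ is. Let $p$ support $X$, and let $\tilde p_\omega$ be the total fee of the legs of $X$ labeled $\omega$. For $F'\subseteq F$, apply \eqref{eq:support} to the set $Y$ of legs of $X$ with labels in $F'$. This gives $\tilde p(F\setminus F')\ge c(F)-c(F')$. So $\tilde p$ supports $F$, and
\begin{equation}\label{eq:label}
p(X)=\tilde p(F)\ge\psi(\mu(F)).
\end{equation}

\begin{prop}\label{prop:product}
Every gadget yields an instance with one hub, two non-hub nodes and identical carriers that has $Z\le z$ and a plan with $B=1$ and $C=2c(\Omega)$. Its prices are subadditive if $c$ is.
\end{prop}
\pf Let $R=\Omega\times\Omega$, with all commodities going from the first non-hub node to the second. Commodity $(\omega,\omega')$ has net revenue $\mu(\omega)\mu(\omega')$. Its first leg has label $\omega$ and its third leg has label $\omega'$, and bundles are priced as above. Serving everything gives $B=1$ and $C=2c(\Omega)$.

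If the accepted bundles have label sets $F$ and $F'$, then $R^*\subseteq F\times F'$. By \eqref{eq:label} and \eqref{eq:amgm}, the profit is at most $\mu(F)\mu(F')-\psi(\mu(F))-\psi(\mu(F'))\le z$. \epf

\subsection{Monotone prices}

Let $\mu$ be uniform on $\Omega=\{1,\dots,n\}$, and let $c(S)=\sum_{j=1}^{|S|}\psi(j/n)/j$. If $p$ supports $S\neq\emptyset$, dropping a single element in \eqref{eq:support} shows that each fee on $S$ is at least $\psi(|S|/n)/|S|$. So this is a gadget. The value $c(\Omega)$ is a Riemann sum that tends to $\int_0^1\psi(s)\,ds/s=\kappa_M(z)/2$ as $n\to\infty$. With Proposition~\ref{prop:product}, this proves Theorem~\ref{thm:tight}(a).

\subsection{Subadditive prices}\label{sec:sub}

The preceding gadget relies on diseconomies of scale, which a carrier could avoid by splitting its load among several trips. We now define the price of a set as the cheapest way to cover it with trips, so that subadditivity is automatic. The difficulty is that every combination of trips must then be expensive to support. For each combination we add new trips, each of which omits a small random part of the load and saves a disproportionate amount. The new trips create new combinations. To stop this recursion, we charge each trip a small amount for the length of its own description.

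We use two standard inequalities for independent $\{0,1\}$-valued random variables. First, any two increasing events $E,E'$ satisfy $P(E\cap E')\ge P(E)P(E')$ \citep{Harris}, or equivalently
\begin{equation}\label{eq:harris}
P(E\cup E')\le P(E)\oplus P(E').
\end{equation}
Second, the average of $N$ such variables exceeds its mean by more than $s$ with probability at most $e^{-2s^2N}$ \citep{Hoeffding}.

\begin{prop}\label{prop:gadget}
For every $\varepsilon>0$ there is a gadget in which $c$ is subadditive and positive on non-empty sets, and $2c(\Omega)\le\kappa_S(z)+\varepsilon$.
\end{prop}
\pf Fix a small $\delta\in(0,1)$.

\smallskip\noindent\emph{Step 1: the cost curve.}
Let $\ell(f)=(\Delta_z+D_z(f))/2$ and $\alpha=\ell(0)$. The function $\ell$ is non-decreasing, $\ell(1)=\kappa_S(z)/2$, and $\alpha>0$ by Proposition~\ref{prop:const}. By the definition of $\Delta_z$,
\begin{equation}\label{eq:ellsub}
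\ell(f\oplus g)\le\ell(f)+\ell(g).
\end{equation}
The derivative $\ell'(s)=\frac12[s-z/s]^+$, with $\ell'(0)=0$, is $1$-Lipschitz, and $f\ell'(f)=\psi(f)$. Hence
\begin{equation}\label{eq:elldrop}
\ell(f)-\ell((1-\delta)f)\ge\delta f\,(\ell'(f)-\delta f)\ge\delta\psi(f)-\delta^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: trips and fleets.}
Let $L=\lceil\ell(1)/\delta^2\rceil+1$, and let $N$ be a large integer, to be chosen in Step~4. We define formal objects called \emph{trips} by induction on their \emph{size} $\sigma$. A \emph{fleet} is a non-empty set $U$ of trips. Its size is $\sigma(U)=\sum_{\tau\in U}\sigma(\tau)$, and it is \emph{small} if $\sigma(U)\le L$. The trips are:
\begin{itemize}
\item a root $\tau_0$, of size $1$;
\item the pair $(U,j)$, of size $\sigma(U)+1$, for each small fleet $U$ and each $j\in\{1,\dots,N\}$.
\end{itemize}
Let $n_s$ be the number of trips of size at most $s$. A fleet of size at most $s$ has at most $s$ members, each of size at most $s$, so there are at most $n_s^s$ such fleets. Thus $n_1=1$ and $n_{s+1}\le1+Nn_s^s$. There are finitely many trips, and for fixed $\delta$ the number of small fleets is bounded by a polynomial in $N$.

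\smallskip\noindent\emph{Step 3: loads and charges.}
For each trip $\tau\ne\tau_0$ take an independent variable $\xi_\tau\in\{0,1\}$ with $P(\xi_\tau=0)=\delta$. Let $E_{\tau_0}$ be the whole sample space, and define recursively
\[
E_U=\bigcup_{\tau\in U}E_\tau,\qquad E_{(U,j)}=E_U\cap\{\xi_{(U,j)}=1\}.
\]
All these events are increasing. The \emph{charge} of a trip is
\[
\gamma(\tau)=\ell(P(E_\tau))+\delta^2\sigma(\tau),
\]
and the charge of a fleet is $\gamma(U)=\sum_{\tau\in U}\gamma(\tau)$. By \eqref{eq:harris}, \eqref{eq:ellsub}, the monotonicity of $\ell$ and induction on $|U|$, every fleet satisfies
\begin{equation}\label{eq:fleet}
\gamma(U)\ge\ell(P(E_U))+\delta^2\sigma(U).
\end{equation}
Let $U$ be small. The event $E_U$ depends only on the variables of trips of size at most $\sigma(U)$, so it is independent of $\xi_{(U,j)}$. Hence $P(E_{(U,j)})=(1-\delta)P(E_U)$. From \eqref{eq:fleet} and \eqref{eq:elldrop} we obtain
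\begin{equation}\label{eq:saving}
\gamma(U)-\gamma((U,j))\ \ge\ \delta\,\psi(P(E_U))-2\delta^2\qquad(j=1,\dots,N).
\end{equation}

\smallskip\noindent\emph{Step 4: the ground set and the prices.}
Let $\Omega$ be the set of outcomes $\xi$ such that, for every small fleet $U$, at most $(1+\delta)\delta N$ of the values $\xi_{(U,1)},\dots,\xi_{(U,N)}$ are zero. For a given $U$, this fails with probability at most $e^{-2\delta^4N}$. There are only polynomially many small fleets, so we can choose $N$ such that $P(\Omega)\ge1-\delta$. Let $\mu=P(\,\cdot\mid\Omega)$. Then $P(S)\ge\mu(S)-\delta$ for all $S\subseteq\Omega$.

Put $c_0(\emptyset)=0$ and, for non-empty $S\subseteq\Omega$,
\[
c_0(S)=\min\{\gamma(U):\ U\text{ is a fleet with }S\subseteq E_U\}.
\]
The minimum is over all fleets, small or not. So $c_0$ is monotone and subadditive, and on non-empty sets $\alpha\le c_0(S)\le\gamma(\tau_0)=\ell(1)+\delta^2$.

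\smallskip\noindent\emph{Step 5: supporting fees.}
Let $p$ support a non-empty set $S\subseteq\Omega$ with respect to $c_0$, and let $U$ attain $c_0(S)$. By \eqref{eq:fleet}, $\delta^2\sigma(U)\le\ell(1)+\delta^2$. So $U$ is small and the trips $(U,j)$ exist. Let $T_j=\{\xi\in S:\xi_{(U,j)}=0\}$. Since $S\setminus T_j\subseteq E_{(U,j)}$, inequalities \eqref{eq:support} and \eqref{eq:saving} give
\[
p(T_j)\ge c_0(S)-c_0(S\setminus T_j)\ge\gamma(U)-\gamma((U,j))\ge\delta\big(\psi(P(E_U))-2\delta\big).
\]
Each element of $S$ lies in at most $(1+\delta)\delta N$ of the sets $T_j$, and $P(E_U)\ge P(S)\ge\mu(S)-\delta$. Summing over $j$ and dividing by $\delta N$, we get
\[
(1+\delta)\,p(S)\ge\psi(P(E_U))-2\delta\ge\psi(\mu(S))-3\delta .
\]
We also have $p(S)\ge c_0(S)\ge\alpha$. Therefore $\theta\,p(S)\ge\psi(\mu(S))$, where $\theta=1+\delta+3\delta/\alpha$.

Finally, let $c=\theta c_0$. Fees $p$ support $S$ with respect to $c$ exactly when $p/\theta$ does so with respect to $c_0$. Hence $(\Omega,\mu,c)$ is a gadget. It satisfies $2c(\Omega)\le2\theta(\ell(1)+\delta^2)$, which tends to $\kappa_S(z)$ as $\delta\to0$. \epf

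Propositions~\ref{prop:product} and~\ref{prop:gadget} prove Theorem~\ref{thm:tight}(b).

\subsection{Distinct origin--destination pairs}

It remains to prove the last sentence of Theorem~\ref{thm:tight}. Take a gadget from Proposition~\ref{prop:gadget} with $2c(\Omega)\le\kappa_S(z)+\varepsilon/2$. Let $\alpha>0$ be a lower bound for $c$ on non-empty sets, and choose $\eta>0$ with $2\eta\, c(\Omega)\le\varepsilon/2$. Use one hub, $n$ origins and $n$ destinations, with one commodity of net revenue $1/n^2$ for each pair. Give every leg an independent label drawn from $\mu$. At every node, price a bundle with label set $F$ at $(1+\eta)c(F)/n$. Serving everything gives $B=1$ and $C\le2(1+\eta)c(\Omega)\le\kappa_S(z)+\varepsilon$.

Fix a set $F_v\subseteq\Omega$ for each non-hub node. Let $f$ and $g$ be the averages of $\mu(F_v)$ over the origins and over the destinations. Consider the commodities whose two labels lie in the sets of the respective end nodes. Their total net revenue has mean $fg$, and it exceeds $fg+\eta\alpha^2$ with probability at most $\exp(-2\eta^2\alpha^4n^2)$. There are only $2^{2n|\Omega|}$ choices of the sets $F_v$. For large $n$, we can therefore fix labels for which the bound $fg+\eta\alpha^2$ holds for all choices.

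Now take a feasible solution. Let $F_v$ be the label set of $X_v$, and let $sn$ be the number of non-empty bundles. The net revenue is at most $\min\{s^2,\ fg+\eta\alpha^2\}$. The fees cover the reservation prices, so they total at least $(1+\eta)s\alpha$. By \eqref{eq:label}, and by \eqref{eq:amgm} averaged over all pairs, they also total at least $(1+\eta)(fg-z)$. If $s\le\alpha$, the profit is at most $s^2-s\alpha\le0$. Otherwise the fees total at least
\[
(1+\eta)\max\{\alpha^2,\ fg-z\}\ \ge\ fg-z+\eta\alpha^2,
\]
and the profit is at most $z$. This completes the proof of Theorem~\ref{thm:tight}. \epf

\section{Problem complexity}\label{sec:compl}

Suppose that the input lists, for each node and carrier, some bundles called trips, each with a charge. The price of a bundle is the least total charge of trips that cover it, or $\infty$ if there is no cover. Such prices are monotone and subadditive. Deciding whether $\Zrel$ reaches a given value is in NP, since a plan and its covering trips form a certificate.

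\begin{prop}\label{prop:sigma}
For prices given by lists of trips, deciding whether $Z$ reaches a given value is $\Sigma_2^p$-hard, even with two hubs, one non-hub node and one carrier. The same holds for $\Zex$.
\end{prop}
\pf Let $\Phi(x,y)$ be a formula in conjunctive normal form with $m\ge1$ clauses and $\nu$ variables, of which $x_1,\dots,x_n$ form $x$. It is $\Sigma_2^p$-complete to decide whether some assignment of $x$ makes $\Phi(x,\cdot)$ unsatisfiable \citep{Stockmeyer}.

All commodities go from the non-hub node to the first hub, and all backbone arcs, including loops, have the same cost. There is one commodity for each variable, one for each clause and one special commodity. Let $Q$ be the set of their legs through the first hub, so that $|Q|=\nu+m+1$. Their other legs belong to no trip. For each $i\le n$ there is a further commodity, whose two legs we identify with the literals $x_i$ and $\neg x_i$. Let $M=|Q|+n$ be the number of commodities, and give each the net revenue $M+1$. The trips are:
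\begin{itemize}
\item \emph{long trips}: $Q$ at charge $\nu+2$, and $Q\setminus\{e\}$ at charge $\nu+1$ for each $e\in Q$;
\item \emph{short trips}: $\{\lambda\}$ at charge $1$ for each $x$-literal $\lambda$;
\item \emph{literal trips}: for each literal $\lambda$, the legs in $Q$ of its variable and of the clauses containing it. For a $y$-literal the charge is $1$. For an $x$-literal the trip also contains the leg $\lambda$, and the charge is $2$.
\end{itemize}
We ask whether the profit can reach $M^2$. This requires serving all commodities for total fees of at most $M$. The accepted bundle is then $X=Q\cup\Lambda$, where $\Lambda$ is an assignment of $x$, and no leg is idle.

Define the \emph{gain} of a set of trips as the number of legs of $X$ it covers minus its total charge. A long trip has gain $m-1$ and misses at most one leg of $Q$, so adding further trips to it never increases the gain. The special leg lies only in long trips. Hence $\bar c(X)=M-(m-1)$, attained by $Q$ and $n$ short trips. Replacing $Q$ by $Q\setminus\{e\}$, or dropping a short trip, shows that $\bar c(X\setminus\{e\})\le\bar c(X)-1$ for all $e\in X$. Every supporting fee is therefore at least $1$. So $X$ yields the profit $M^2$ exactly when unit fees support it, that is, when no set of trips has gain at least $m$.

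A set with gain at least $m$ contains no long trip, and removing its short trips does not decrease the gain. The gain of a set of literal trips is the number of clauses covered, minus the number of variables with both literals chosen, minus the number of chosen $x$-literals outside $\Lambda$. It can reach $m$ exactly when $\Phi(\Lambda,\cdot)$ is satisfiable. Thus the profit $M^2$ is attainable if and only if some $\Lambda$ makes $\Phi(\Lambda,\cdot)$ unsatisfiable. \epf

Deciding whether a rational MILP reaches a given value is in NP. Hence a polynomial-time construction of a MILP with optimal value $Z$ or $\Zex$ would imply $\Sigma_2^p=\mathrm{NP}$.

\section{Conclusions}\label{sec:concl}

The equivalence between profit-maximizing and reservation-price-oriented carriers extends to fractionally subadditive prices. For subadditive prices it fails, and the leader may earn nothing from a plan whose surplus is over $45\%$ of its net revenue. When accepted legs are paid, Theorems~\ref{thm:guarantee} and~\ref{thm:tight} give the exact worst case at every profit level. The loss comes from letting carriers select individual legs, since an all-or-nothing contract for each bundle would earn $\Zrel$.

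We leave the following questions open.
\begin{itemize}
\item Forbidden idle legs. For subadditive prices we have only shown that the sharp constant of the exact variant lies between $\kappa_M(z)$ and $\kappa_S(z)$.
\item Specific cost structures. The instances of Section~\ref{sec:sub} are very large and use trips with arbitrary compatibility restrictions. Bin-packing or tour costs may allow better guarantees.
\item Costs shared between nodes. The proof of Theorem~\ref{thm:guarantee}(b) uses independent responses at the two ends of a commodity. It does not cover a carrier who serves both ends with a common cost function.
\end{itemize}

\end{document}
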